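# Budget-Tuned Tight Frames for the Representation of Images with Edges

Claude

*Autonomous unpublished manuscript*

Candès [1] showed that thresholding in a monoscale ridgelet frame, chosen according to the number $m$ of terms to be kept, approximates images that are $C^r$ away from a $C^3$ edge with squared $L_2$ error $O(\max(m^{-r},m^{-3/2}))$. For $r=2$, curvelets and shearlets later reached $m^{-2}$ up to a power of $\log m$.

This paper removes the logarithm. We construct Parseval frames that depend on $m$, like those of [1], but not on the image. For $r\ge1$ and edges of finite total curvature, keeping the $m$ largest coefficients gives squared error $O(\max(m^{-r},m^{-2}))$. No sequence of frames with uniform bounds has coefficient tails of smaller order on this class. More generally, for $1<\beta\le2$ and $1<p\le 2$, a frame chosen from $m,\beta,p$ gives $L_p$ error $O(\max(m^{-r/2},m^{-\beta/p}))$ for piecewise $C^\beta$ edges, by $L_p$-normalized thresholding. For $\beta=2$, $p<2$ and $r\ge4/p$, we show that this beats every selection of $m$ terms from a band-limited curvelet expansion by a power of $m$.

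**Key Words and Phrases.** Edges. Ridgelets. Curvelets. Tight frames. Total curvature. Nonlinear approximation. Thresholding.

## 1 Introduction

### 1.1 Images with edges

Fix $1<\beta\le2$, $r\ge1$ and $K\ge10$. Let $\Gamma(\beta,K)$ be the set of Jordan curves in $[0,1]^2$, of length at most $K$, whose unit-speed parameterization $\gamma$ has the following property.

- If $\beta<2$, the curve consists of at most $K$ arcs, on each of which $|\gamma'(u)-\gamma'(u')|\le K|u-u'|^{\beta-1}$.
- If $\beta=2$, its total curvature is at most $K$. The total curvature is the total variation of the tangent direction, including the turning angles at corners.

The second case covers piecewise $C^2$ curves and all convex curves, for suitable $K$. Our model is

$$\mathcal F(r,\beta,K)=\Big\{\sum_{1\le i\le K} f_i\,1_{B_i}:\ \partial B_i\in\Gamma(\beta,K),\ \|f_i\|_{C^r(\mathbb R^2)}\le K\Big\},$$

where the $f_i$ are real and $B_i$ is the domain inside $\partial B_i$. Different edges may cross or form junctions. An image that is $C^r$ off a smooth simple arc, as in [1], has this form with $K$ depending on the geometry of the arc. To see this, prolong the arc until it cuts the square in two, and extend the image from each side.

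Throughout, $C$ and $c$ denote positive constants that do not depend on the image, the frame indices or $m$. We write $|d|_{(n)}$ for the $n$th largest entry of a sequence $(|d_\mu|)$.

### 1.2 Ridgelets, curvelets and logarithms

Theorem 3.2 of [1] selects a frame from the knowledge of $m$ and keeps the $m$ largest coefficients. Its squared error is $O(\max(m^{-r},m^{-3/2}))$.

For $C^2$ images with $C^2$ edges, Candès and Donoho [2] obtained $m^{-2}(\log m)^3$ with a single curvelet frame, and Guo and Labate [5] did the same with shearlets. The best published bound we know for thresholding is $m^{-2}(\log m)^2$, due to Kutyniok and Lim [6, Corollary 4.4]. For $C^\beta$ images with $C^\beta$ edges, the $\alpha$-curvelets of Grohs, Keiper, Kutyniok and Schäfer [4] give $m^{-\beta}(\log m)^{1+\beta}$. The exponents of $m$ are optimal [3, 4]. Bandelets [7] attain the optimal rate, but their geometry is fitted to each image. All these results concern the $L_2$ error.

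### 1.3 Frames with prescribed lengths

We use the construction of [2, 4], leaving the length of the elements free at each scale. Fix an integer $s\ge0$, put $R=2^s$, and choose lengths $2^{-j}\le L_j\le1$ for $j>s$. When $j$ is understood, we write

$$\lambda=2^j,\qquad L=L_j,\qquad N=\lambda L,\qquad v=L/\lambda .$$

An element at scale $j$ will have width $1/\lambda$, length $L$, aspect ratio $N\ge1$ and area $v$.

Let $\hat f(\xi)=\int f(x)e^{-ix\cdot\xi}dx$. Take smooth real radial windows $W_0$ and $W$, supported in $\{|\xi|\le3/2\}$ and $\{1/2\le|\xi|\le3/2\}$ respectively, with $W_0(\xi)^2+\sum_{j\ge1}W(2^{-j}\xi)^2=1$. Take a smooth real $V$ supported in $[-1,1]$ with $\sum_{\ell\in\mathbb Z}V(t-\ell)^2=1$.

Scale $j$ has $n_j=32\lceil N\rceil$ directions $\theta_{j,\ell}=2\pi\ell/n_j$, $0\le \ell<n_j$. Let $A=A_{j,\ell}$ be the rotation through $-\theta_{j,\ell}$ followed by $\mathrm{diag}(\lambda,1/L)$. Define $\Psi_j$ by

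$$\hat\Psi_j(\eta)=W(\eta_1,\eta_2/N)\,V\Big(\frac{n_j}{2\pi}\arctan\frac{\eta_2}{N\eta_1}\Big)1_{\{\eta_1>0\}}.$$

These functions are supported in $[0.49,1.5]\times[-0.3,0.3]$. Since $32N\le n_j\le64N$, their derivatives of each order are bounded independently of $j$ and $L$. Hence the $\Psi_j$ lie in a fixed bounded subset of the Schwartz class. With $\hat\Phi=W_0$ and $k\in\mathbb Z^2$, set

$$\psi_k(x)=R\,\Phi(Rx-k),\qquad \psi_{j,\ell,k}(x)=v^{-1/2}\Psi_j(A_{j,\ell}x-k).\tag{1.1}$$

We call the $\psi_k$ the coarse layer and assign them the area $R^{-2}$. The whole collection is denoted by $(\psi_\mu)$, with areas $v_\mu$.

Parseval's identity for Fourier series on $[-\pi,\pi]^2$ gives

$$\sum_k|\langle f,\psi_{j,\ell,k}\rangle|^2=(2\pi)^{-2}\int|\hat f(\xi)|^2\,\hat\Psi_j(A_{j,\ell}^{-T}\xi)^2\,d\xi ,$$

and similarly for the coarse layer. The squared windows add up to one, so $(\psi_\mu)$ is a Parseval frame of $L_2(\mathbb R^2)$.

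The choice $s=0$, $L_j=2^{-j/2}$ gives a curvelet frame, and $L_j=2^{-\alpha j}$ gives $\alpha$-curvelets. Monoscale ridgelets correspond to a constant length $L_j=2^{-s}\approx m^{-1/2}$.

### 1.4 Achievements

Let $1<p\le2$. In Section 3 we choose the lengths from $m$, $\beta$ and $p$. We prove that $L_p$-normalized thresholding then obeys

$$\|f-f_m\|_{L_p}\le C\max(m^{-r/2},m^{-\beta/p}),\qquad f\in\mathcal F(r,\beta,K).\tag{1.2}$$

There are two points of comparison with earlier work.

1. For $p=2$, the approximant $f_m$ consists of the $m$ largest coefficients, and the squared error is $O(\max(m^{-r},m^{-\beta}))$. For $\beta=2$ this replaces the exponent $3/2$ of [1] by $2$, under a weaker assumption on the edge. It has none of the logarithms of [2, 4, 5, 6]. Theorem 5.1 shows that the underlying bound on the coefficient tail has the best possible order.

2. For $p<2$, $\beta=2$ and $r\ge4/p$, the bound (1.2) is $Cm^{-2/p}$. Theorem 5.2 shows that $m$ terms of the curvelet expansion, however they are selected, have worst-case error at least $c\,m^{-2(1+1/p)/3}$. No other choice of lengths independent of $m$ attains the exponent in (1.2) either.

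The idea is easiest to describe for $\beta=2$. Along the length of a curvelet, an edge may bend by the full width of the element. This happens at every scale, so many scales can contribute equally to the error.

Knowing $m$, we use the parabolic length only from the last frequency to be resolved, $\lambda\approx m^2$, upward. At lower frequencies the length grows much more slowly than the parabolic law prescribes. Two quantities then decay geometrically as we move to coarser scales: the relative bending $\lambda L^2$, and the number $1/L$ of elements along the edge. As a result, both the error and the number of terms are sums of geometric series.

Section 2 analyzes one scale. Sections 3 and 4 state and prove the main result, and Section 5 contains the lower bounds.

## 2 Representation of an edge at a single scale

We work with the normalized coefficients

$$z_\mu(h)=v_\mu^{-1/2}\int h\,\psi_\mu .$$

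For real $h$ we have $|z_\mu(h)|=v_\mu^{-1/2}|\langle h,\psi_\mu\rangle|$. The uniform decay of the generators gives

$$|z_\mu(h)|\le C\|h\|_\infty,\qquad v\sum_k|z_{j,\ell,k}(h)|\le C\min\big(\|h\|_1,\ \lambda^{-1}|h|_{BV}\big).\tag{2.1}$$

For the last bound, integrate by parts in the direction $\theta_{j,\ell}$. The antiderivatives of the $\Psi_j$ in the first variable are again uniformly Schwartz, since $\eta_1\ge0.49$ on their spectra.

In this section we fix a scale $j>s$ with $L\le1/R$. We also fix a real function $g$ with $\|g\|_\infty\le1$ and spectrum in $\{|\xi|\le R/10\}$. Sums run over the indices $\mu=(j,\ell,k)$ of this scale.

**Theorem 2.1** *Suppose that $\lambda L^\beta\le1$ and $\partial B\in\Gamma(\beta,K)$. Then $|z_\mu(g1_B)|\le a_\mu+b_\mu$ for nonnegative sequences with the following properties.*

1. *$v\sum b_\mu\le CL^\beta$, and $b=0$ if $N=1$.*
2. *$v\sum a_\mu\le C/\lambda$. For every $\rho\ge1$ there is a set $S$ of at most $C\rho^2/L$ indices such that $v\sum_{\mu\notin S}a_\mu\le C_M\rho^{-M}/\lambda$ for all $M>0$.*

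The sequence $a$ accounts for elements nearly tangent to the edge, and $b$ for the effect of bending.

Since the directions are equally spaced, for any angle $\vartheta$ and any $x\ge1$ the numbers $d_\ell=N|\cos(\vartheta-\theta_{j,\ell})|$ satisfy

$$\#\{\ell:d_\ell\le x\}\le Cx,\qquad \sum_{\ell:\,d_\ell>x}d_\ell^{-2}\le C/x.\tag{2.2}$$

### 2.1 A boundary formula

Consider a closed curve of length $T$ and finite total curvature $\Theta$, not necessarily simple. Parameterize it by arclength plus turning, so that the point rests at each corner while the tangent turns. This gives periodic Lipschitz maps $\gamma(u)\in\mathbb R^2$ and $\vartheta(u)\in\mathbb R/2\pi\mathbb Z$ with

$$\gamma'=|\gamma'|(\cos\vartheta,\sin\vartheta),\qquad \oint|\gamma'|\,du=T,\qquad\oint|\vartheta'|\,du=\Theta .$$

Let $w_\gamma$ be the winding number. For a Jordan curve it equals $\pm1_B$. Given $\mu$, put

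$$y(u)=A\gamma(u)-k,\qquad \varphi(u)=\vartheta(u)-\theta_{j,\ell}.$$

Fix a smooth even function $0\le\chi\le1$ that equals one on $[-5,5]$ and is supported in $[-6,6]$.

The next lemma uses the integration by parts behind van der Corput's lemma and the classical vertex formula for the Fourier transform of a polygon.

**Lemma 2.2** *There are smooth functions $H_\mu(y)$ and $F_\mu(y,\varphi)$, independent of the curve, such that*

$$z_\mu(gw_\gamma)=\frac1L\oint\chi(N\cos\varphi)\sin\varphi\,H_\mu(y)\,|\gamma'|\,du-\oint\partial_\varphi F_\mu(y,\varphi)\,\vartheta'\,du.\tag{2.3}$$

*The function $F_\mu$ is $\pi$-periodic in $\varphi$, and for every $M$,*

$$|H_\mu(y)|\le \frac{C_M}{(1+|y|)^{M}},\qquad|\partial_\varphi F_\mu(y,\varphi)|\le\frac{C_MN}{(1+N|\cos\varphi|)^2(1+|y|)^{M}}.\tag{2.4}$$

**Proof of Lemma.** Write $v^{-1/2}g\psi_\mu=v^{-1}G(Ax-k)$, where $G(y)=g(A^{-1}(y+k))\Psi_j(y)$. Since $\lambda\ge2R$ and $L\le1/R$, the first factor of $G$ has spectrum in $[-0.05,0.05]\times[-0.1,0.1]$. Its derivatives are bounded by Bernstein's inequality. Hence $G$ is uniformly Schwartz, with spectrum inside $D=[2/5,2]\times[-1,1]$.

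Define $H=H_\mu$ by $\hat H=\hat G/(i\eta_1)$. It obeys (2.4). With $e=(\cos\theta_{j,\ell},\sin\theta_{j,\ell})$ we have $Ae=(\lambda,0)$, and so

$$v^{-1/2}g\psi_\mu=\operatorname{div}\big(L^{-1}H(Ax-k)\,e\big).$$

The normal $(\sin\vartheta,-\cos\vartheta)$ has inner product $\sin\varphi$ with $e$. Green's formula therefore gives

$$z_\mu(gw_\gamma)=\frac1L\oint \sin\varphi\,H(y)\,|\gamma'|\,du.\tag{2.5}$$

Next let $E=N\eta_1\cos\varphi+\eta_2\sin\varphi$, and define $F=F_\mu$ through its Fourier transform in $y$:

$$\hat F(\eta,\varphi)=\frac{(1-\chi(N\cos\varphi))\sin\varphi}{iE}\,\hat H(\eta).$$

The multiplier is $\pi$-periodic, and it vanishes unless $N|\cos\varphi|\ge5$. In that range, for $\eta\in D$,

$$|E|\ge \tfrac15N|\cos\varphi|,\qquad|\nabla_\eta E|\le CN|\cos\varphi|,\qquad|\partial_\varphi E|+|\nabla_\eta\partial_\varphi E|\le CN.$$

The $\varphi$-derivative of the cutoff is $O(N)$ and is supported where $5\le N|\cos\varphi|\le6$. Thus the $\varphi$-derivative of the multiplier, and each of its $\eta$-derivatives, is $O(N(1+N|\cos\varphi|)^{-2})$ on $D$. This proves the second bound in (2.4).

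Finally, $y'=L^{-1}|\gamma'|(N\cos\varphi,\sin\varphi)$. The chain rule gives, almost everywhere,

$$\frac{d}{du}F(y,\varphi)=\frac{|\gamma'|}{L}(1-\chi(N\cos\varphi))\sin\varphi\,H(y)+\partial_\varphi F(y,\varphi)\,\vartheta'.$$

The left side integrates to zero around the curve. Substituting in (2.5) yields (2.3). ∎

### 2.2 Edges of finite total curvature

**Lemma 2.3** *For a closed curve as above, $|z_\mu(gw_\gamma)|\le a_\mu+b_\mu$, where*

$$v\sum a_\mu\le CT/\lambda,\qquad v\sum b_\mu\le C\Theta L^2.$$

*For every $\rho\ge1$ there is a set $S$ of at most $C\rho^2(1+T/L+N\Theta)$ indices with $v\sum_{\mu\notin S}a_\mu\le C_M\rho^{-M}T/\lambda$. If $N=1$, these statements hold for every rectifiable closed curve, with $\Theta$ replaced by $0$.*

**Proof of Lemma.** In view of (2.3), take

$$a_\mu=\frac1L\oint1_{\{N|\cos\varphi|\le6\}}|H_\mu(y)|\,|\gamma'|\,du,\qquad b_\mu=\oint|\partial_\varphi F_\mu(y,\varphi)|\,|\vartheta'|\,du.$$

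Sum under the integrals, over $k$ by (2.4) and over $\ell$ by (2.2). This gives $\sum a_\mu\le CT/L$ and $\sum b_\mu\le CN\Theta$. The first two bounds follow, since $v/L=1/\lambda$ and $vN=L^2$.

To construct $S$, cut the parameter circle into at most $1+T/L+N\Theta$ intervals $I$ satisfying

$$\int_I\big(|\gamma'|/L+N|\vartheta'|\big)\,du\le1,$$

and pick a point $u_I$ in each. Call $\ell$ tangential for $I$ if $N|\cos\varphi|\le6$ somewhere on $I$. In that case $N|\cos\varphi|\le7$ throughout $I$. By (2.2), each interval has at most $C$ tangential directions. For such a direction, $|y'|\le8|\gamma'|/L$ on $I$, and hence $|y(u)-y(u_I)|\le8$.

Let $S$ consist of all $(j,\ell,k)$ such that, for some $I$, the direction $\ell$ is tangential for $I$ and $|A_{j,\ell}\gamma(u_I)-k|\le8+\rho$. This set has the stated cardinality. For $\mu\notin S$, the integrand defining $a_\mu$ vanishes unless $|y|\ge\rho$. Summing as before therefore gains the factor $C_M\rho^{-M}$.

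If $N=1$, use (2.5), which needs only rectifiability, and take $b=0$. Cut the curve by length alone. All $32$ directions are tangential and $|y'|=|\gamma'|/L$, so the same argument applies. ∎

This proves Theorem 2.1 when $N=1$. It also proves it when $\beta=2$, because the hypothesis $\lambda L^2\le1$ then says that $N\le1/L$.

### 2.3 Hölder edges

For $\beta<2$ we write the domain as an inscribed polygon plus a series of thin triangles.

**Lemma 2.4** *Let $\Delta$ be a triangle with sides of length at most $h\le L$. Suppose that each side makes an angle at most $\varepsilon$ with a common line, and that $\varepsilon\lambda h\le C_0$. Then $v\sum|z_\mu(g1_\Delta)|\le C\varepsilon hL$, where $C$ depends on $C_0$.*

**Proof of Lemma.** Let $\vartheta_0$ be the direction of the common line. Put $\varphi_0=\vartheta_0-\theta_{j,\ell}$ and $\delta=(2C_0+12)/(\lambda h)$. Then $\delta\ge2\varepsilon$, and $N\delta=(2C_0+12)L/h\ge12$.

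By (2.2), at most $CL/h$ directions have $|\cos\varphi_0|\le\delta$. The area of $\Delta$ is at most $\varepsilon h^2$. By (2.1), these directions together contribute at most $C\varepsilon hL$.

For any other direction, every $\varphi$ within $\varepsilon$ of $\varphi_0$ modulo $\pi$ satisfies $|\cos\varphi|\ge|\cos\varphi_0|/2>6/N$. Thus the first integral in (2.3) vanishes. The second is a sum, over the three vertices $x_i$, of differences

$$F_\mu(Ax_i-k,\varphi_{\rm out})-F_\mu(Ax_i-k,\varphi_{\rm in}).$$

By $\pi$-periodicity we may take both angles within $\varepsilon$ of $\varphi_0$. Then (2.4) gives

$$\sum_k|z_\mu(g1_\Delta)|\le C\varepsilon N\,(N|\cos\varphi_0|)^{-2}.$$

By (2.2), these directions contribute at most $C\varepsilon vN/(N\delta)\le C\varepsilon hL$. ∎

**Proof of Theorem 2.1 for $\beta<2$, $N>1$.** Cut each Hölder arc into two or more equal pieces of length at most $L$, using at most $C/L$ pieces in all. Let $P_0$ be the corresponding inscribed polygon. Let $P_i$ be the polygon obtained after bisecting every piece $i$ times.

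On a piece of length at most $h$, every chord makes an angle at most $Ch^{\beta-1}$ with every tangent. Hence $P_0$ has length at most $K$ and total curvature

$$\Theta\le CL^{\beta-1}/L+\pi K\le CL^{\beta-2}.$$

Then $\Theta L^2\le CL^\beta$ and $N\Theta\le C\lambda L^{\beta-1}\le C/L$. So Lemma 2.3 gives the conclusions of the theorem for $gw_{P_0}$.

Put $h=2^{-i}L$. Almost everywhere, $w_{P_{i+1}}-w_{P_i}$ is a signed sum of the indicators of at most $C/h$ triangles. Lemma 2.4 applies to each with $\varepsilon=Ch^{\beta-1}$, because $\lambda h^\beta\le1$. Therefore

$$\sum_{i\ge0}v\sum_\mu|z_\mu(gw_{P_{i+1}})-z_\mu(gw_{P_i})|\le C\sum_{i\ge0}L\,(2^{-i}L)^{\beta-1}\le CL^\beta .$$

Line integrals of a smooth field over $P_i$ converge to the integral over $\partial B$. By Green's formula, $z_\mu(gw_{P_i})\to\pm z_\mu(g1_B)$. Adding the absolute values of the increments to $b_\mu$ finishes the proof. ∎

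## 3 Main Result

**Definition 3.1** *Let $m\ge32$, $1<\beta\le2$ and $0<\alpha<1/3$. Let $R=2^s$ be the largest power of two with $32R^2\le m$, and put $t_j=2^j/R^{2\beta}$. The **tuned frame** with parameters $(m,\beta,\alpha)$ is the frame (1.1) with lengths*

$$L_j=\begin{cases}\max\big(2^{-j},\,R^{-2}t_j^{-\alpha}\big),&t_j\le1,\\[2pt] 2^{-j/\beta}=R^{-2}t_j^{-1/\beta},&t_j>1.\end{cases}$$

For every $j>s$ these lengths satisfy

$$\lambda L^\beta\le1,\qquad L\le R^{-1}(R/\lambda)^\alpha.\tag{3.1}$$

The first inequality follows from $\lambda(R^{-2}t_j^{-\alpha})^\beta=t_j^{1-\alpha\beta}$ and $\lambda^{1-\beta}\le1$. For the second, note that $L\le\max(\lambda^{-1},R^{-2}t_j^{-\alpha})$ for all $j$, and that

$$R^{-2}t_j^{-\alpha}=R^{-2+(2\beta-1)\alpha}(R/\lambda)^\alpha,\qquad(2\beta-1)\alpha\le1.$$

Thus Theorem 2.1 applies at every scale.

Let $c_\mu=\langle f,\psi_\mu\rangle$ and $d_\mu=v_\mu^{1/p-1/2}c_\mu$. Let $f_m$ be the sum of the terms $c_\mu\psi_\mu$ corresponding to the $m$ largest $|d_\mu|$, with ties broken arbitrarily. This is the $L_p$ normalization familiar from greedy wavelet approximation [9]. For $p=2$ it selects the $m$ largest coefficients.

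**Theorem 3.2** *Let $r\ge1$, $1<\beta\le2$, $1<p\le2$ and $0<\alpha<(p-1)/(p+1)$. For every $m\ge32$ and every $f\in\mathcal F(r,\beta,K)$, the expansion in the tuned frame with parameters $(m,\beta,\alpha)$ obeys*

$$\sum_{n>m}|d|^p_{(n)}\le C\max(m^{-rp/2},m^{-\beta})\tag{3.2}$$

*and*

$$\|f-f_m\|_{L_p(\mathbb R^2)}\le C\max(m^{-r/2},m^{-\beta/p}).\tag{3.3}$$

*The constant depends only on $r,\beta,p,\alpha,K$ and the windows. In particular, for $p=\beta=2$ and $\alpha=1/4$,*

$$\|f-f_m\|_{L_2}^2\le C\max(m^{-r},m^{-2}).$$

**Proof of Theorem.** Consider the map $(z_\mu)\mapsto\sum z_\mu v_\mu^{1/2}\psi_\mu$, and give the index $\mu$ the mass $v_\mu$. The map is bounded from $\ell_1(v)$ to $L_1$, since $\|\psi_\mu\|_1\le Cv_\mu^{1/2}$. It is bounded from $\ell_2(v)$ to $L_2$, since the frame is Parseval. Both bounds are uniform in $m$. By the Riesz–Thorin theorem, every sequence $(e_\mu)$ satisfies

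$$\Big\|\sum e_\mu\psi_\mu\Big\|_p^p\le C\sum v_\mu^{1-p/2}|e_\mu|^p .$$

Applied to the discarded coefficients, this shows that (3.2) implies (3.3). We prove (3.2) in the next section.

## 4 Proof of the Main Result

We have $|d_\mu|^p=v_\mu|z_\mu(f)|^p$ and $m/128<R^2\le m/32$. It therefore suffices to find a set $\Lambda$ of at most $32R^2$ indices with

$$\sum_{\mu\notin\Lambda}v_\mu|z_\mu(f)|^p\le C(R^{-rp}+R^{-2\beta}).\tag{4.1}$$

### 4.1 The coarse layer and the amplitudes

In the coarse layer, retain all $k\in[-R,2R]^2$. There are at most $16R^2$ of them. Every other $k$ satisfies $|Rx-k|\ge R$ on the unit square. Since $z_k(f)$ is bounded, the omitted terms contribute at most

$$CR^{-2}\sum_{k\text{ omitted}}|z_k(f)|\le C\int_{[0,1]^2}\sum_{k\text{ omitted}}|\Phi(Rx-k)|\,dx\le CR^{-4}.\tag{4.2}$$

For the scales $j>s$ we first smooth the amplitudes. Let $\kappa$ be a real Schwartz function whose Fourier transform equals one near the origin and is supported in $\{|\xi|\le1/10\}$. Put $g_i=f_i*R^2\kappa(R\,\cdot)$. All moments of $\kappa$ of positive order vanish, so Taylor's formula gives

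$$\|g_i\|_\infty\le C,\qquad\|f_i-g_i\|_\infty\le CR^{-r},\qquad\|\nabla(f_i-g_i)\|_\infty\le CR^{1-r}.$$

Write $f=\sum_i g_i1_{B_i}+e$. The domains have bounded area and perimeter, so $\|e\|_\infty\le CR^{-r}$ and $|e|_{BV}\le CR^{1-r}$. Using (2.1), $n_j\le64\lambda L$ and (3.1), we find at scale $j$ that

$$v\sum_{\ell,k}|z_\mu(e)|^p\le CR^{-r(p-1)}\,L\,R^{1-r}\le CR^{-rp}(R/\lambda)^\alpha .$$

Summing over scales gives

$$\sum_{j>s}\sum_{\ell,k}v_\mu|z_\mu(e)|^p\le CR^{-rp}.\tag{4.3}$$

### 4.2 The edges

Fix $i$ and write $z_\mu=z_\mu(g_i1_{B_i})$. Up to a constant factor, $g_i$ meets the assumptions of Section 2. Let $a_\mu,b_\mu$ be given by Theorem 2.1. Since $|z_\mu|\le C$, we have $|z_\mu|\le\min(a_\mu,C)+b_\mu$, and so

$$|z_\mu|^p\le C(a_\mu+b_\mu^p).\tag{4.4}$$

The assumption on $\alpha$ is equivalent to $(p-1)(1-\alpha)>2\alpha$. We can therefore fix $0<\epsilon\le\alpha/2$ with

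$$(p-1)(1-\alpha-\epsilon)-2\alpha\ge\epsilon.\tag{4.5}$$

Let $t_*\in(0,1]$ be a constant, to be chosen in Section 4.3, and write $t=t_j$.

**Scales with $t>t_*$.** Here we retain nothing. Theorem 2.1 and (3.1) give

$$v\sum_{\ell,k}|z_\mu|^p\le Cv\sum_{\ell,k}(a_\mu+b_\mu)\le C(\lambda^{-1}+L^\beta)\le C\lambda^{-1}.$$

Since $\lambda=R^{2\beta}t$, these scales together contribute at most $CR^{-2\beta}/t_*$.

**Scales with $t\le t_*$.** First retain the set $S$ of Theorem 2.1, with $\rho=t^{-\alpha/4}$. Since $1/L\le R^2t^\alpha$, it has at most $CR^2t^{\alpha/2}\le CR^2t^\epsilon$ elements. Taking $M=8/\alpha$, we obtain

$$v\sum_{\mu\notin S}a_\mu\le Ct^2/\lambda\le CR^{-2\beta}t^{\epsilon}.$$

If $N=1$, then $b=0$ and nothing more is needed. Otherwise $L=R^{-2}t^{-\alpha}$, and we also retain the indices with $b_\mu>\tau:=t^{1-\alpha-\epsilon}$. Their number is at most

$$\frac{CL^\beta}{v\tau}=\frac{CR^2\,t^{1-\alpha(\beta-1)}}{\tau}\le CR^2t^\epsilon .$$

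By (4.5), the remaining indices satisfy

$$v\sum_{b_\mu\le\tau}b_\mu^p\le C\tau^{p-1}L^\beta\le CR^{-2\beta}\,t^{(p-1)(1-\alpha-\epsilon)-2\alpha}\le CR^{-2\beta}t^\epsilon .$$

In view of (4.4), we have retained at most $CR^2t^\epsilon$ indices at this scale, and the others contribute at most $CR^{-2\beta}t^\epsilon$.

The $t_j$ form a geometric sequence. Summing over all scales, we obtain a set $\Lambda_i$ with

$$\#\Lambda_i\le C_1R^2t_*^\epsilon,\qquad\sum_{j>s,\ \mu\notin\Lambda_i}v_\mu|z_\mu(g_i1_{B_i})|^p\le CR^{-2\beta}/t_*,\tag{4.6}$$

where $C_1$ does not depend on $t_*$.

### 4.3 Collecting the estimates

Choose $t_*$ so that $KC_1t_*^\epsilon\le16$. Let $\Lambda$ be the union of the retained coarse indices and the sets $\Lambda_i$. Then $\#\Lambda\le32R^2$, and (4.2), (4.3) and (4.6) give (4.1). This proves Theorem 3.2. ∎

## 5 Lower bounds

### 5.1 Arbitrary frames

For $p=2$, the bound (3.2) has the best possible order, even among frames that depend on $m$. The proof is a version of Donoho's hypercube argument [3].

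**Theorem 5.1** *Let $(\psi_\mu)$ be any frame of $L_2(\mathbb R^2)$, with bounds $\kappa_0\le\kappa_1$. For every $m\ge1$ there is an $f\in\mathcal F(r,\beta,K)$ whose coefficients $c_\mu=\langle f,\psi_\mu\rangle$ satisfy*

$$\sum_{n>m}|c|_{(n)}^2\ge c_0\max(m^{-r},m^{-\beta}),$$

*where $c_0>0$ depends only on $r,\beta,\kappa_0,\kappa_1$.*

**Proof of Theorem.** Let $Q=\lceil96m\kappa_1/\kappa_0\rceil$. Suppose that the model contains all the functions $f=h_0+\sum_{i=1}^Q\pm h_i$, where $h_1,\dots,h_Q$ are orthogonal with common norm $\delta$. Choose the signs independently and uniformly at random.

Then $c_\mu=\langle h_0,\psi_\mu\rangle+Y_\mu$, where $Y_\mu$ is a Rademacher sum. Its variance $\sigma_\mu^2$ satisfies

$$\sigma_\mu^2\le\delta^2\|\psi_\mu\|_2^2\le\kappa_1\delta^2,\qquad\sum_\mu\sigma_\mu^2\ge\kappa_0Q\delta^2.$$

Since $\mathbb E|Y_\mu|^4\le3\sigma_\mu^4$, the Paley–Zygmund inequality gives $\mathbb P(|Y_\mu|^2\ge\sigma_\mu^2/2)\ge1/12$. By the symmetry of $Y_\mu$, it follows that $\mathbb P(|c_\mu|^2\ge\sigma_\mu^2/2)\ge1/24$. Hence

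$$m\kappa_1\delta^2+\mathbb E\sum_{n>m}|c|^2_{(n)}\ \ge\ \mathbb E\sum_\mu\min(|c_\mu|^2,\kappa_1\delta^2)\ \ge\ \frac{\kappa_0Q\delta^2}{48}\ \ge\ 2m\kappa_1\delta^2 .$$

Some choice of signs therefore has tail at least $m\kappa_1\delta^2$.

It remains to exhibit two such families. For the first, take the rectangle $(0,1)\times(0,1/2)$. On its upper side, add or omit each of $Q$ disjoint smooth bumps of width $1/Q$ and height $cQ^{-\beta}$. The resulting indicators belong to the model when $c$ is small. Here $h_i$ is half the indicator of the $i$th bump, so $\delta^2\asymp Q^{-1-\beta}$.

For the second, take $Q$ disjointly supported smooth bump functions in the square, of diameter $\asymp Q^{-1/2}$ and height $cQ^{-r/2}$. This gives $\delta^2\asymp Q^{-1-r}$. ∎

### 5.2 Lengths independent of $m$

Consider a frame (1.1) with $s=0$ and fixed lengths. Allow the $m$ terms to be selected in any way, and put

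$$E_m=\sup_{f\in\mathcal F(r,2,K)}\ \inf_{\#\Lambda\le m}\Big\|f-\sum_{\mu\in\Lambda}\langle f,\psi_\mu\rangle\psi_\mu\Big\|_p .$$

**Theorem 5.2** *Let $1\le p\le2$ and $r\ge1$. For the curvelet lengths $L_j=2^{-j/2}$, we have $E_m\ge c\,m^{-2(1+1/p)/3}$ for all large $m$. For arbitrary fixed lengths, we have $E_m\ge c\,m^{-1/2-1/p}$ for infinitely many $m$.*

When $p<2$, both exponents are smaller than $2/p$. For example, if $p=3/2$ and $r\ge8/3$, the tuned frames have error $O(m^{-4/3})$, while the worst-case curvelet error is at least $c\,m^{-10/9}$.

**Proof of Theorem.** We show that for all large $j$,

$$E_m\ge c\lambda^{-1/p}\ \text{ if }m\le c/L,\qquad E_m\ge c\lambda^{-1-1/p}\ \text{ if }m\le c\lambda^2L.\tag{5.1}$$

Move the origin to the center of the square; the estimates below are unaffected by translating the frame elements. Fix a smooth $q\ge0$ supported inside the square, with $q(0)>0$ and $\|q\|_{C^r}\le1$. Fix $\sigma$ with $\hat\sigma\in C_c^\infty(\mathbb R)$ and $\int q(x_1,0)\overline{\sigma(x_1)}\,dx_1=1$. We test the error against

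$$U(x)=e^{i\nu\lambda x_1}\sigma(x_1)\,\omega(\lambda x_2),$$

where $\hat\omega\ge0$ is a nonzero smooth bump. If $p'$ is the conjugate exponent, then $\|U\|_{p'}=C\lambda^{1/p-1}$.

In both cases below, the spectrum of $U$ lies in $\{3\lambda/4<|\xi|<\lambda\}$ for large $j$. Hence $U$ is orthogonal to every frame element outside scale $j$.

*A straight edge.* Take $f^0=q1_{\{x_2<0\}}$, $\nu=0$ and $\operatorname{supp}\hat\omega\subset(0.8,0.9)$. Then $\lambda\langle f^0,U\rangle\to\int_{-\infty}^0\bar\omega$. This limit is nonzero, since its modulus is $(2\pi)^{-1}\int\hat\omega(\xi)\xi^{-1}d\xi$.

By (2.1), each term satisfies $|\langle f^0,\psi_\mu\rangle\langle\psi_\mu,U\rangle|\le Cv=CL/\lambda$. If $m\le c/L$, the inner product of the error with $U$ therefore has modulus at least $c/\lambda$. Hölder's inequality gives the first half of (5.1).

*An oscillating edge.* Take

$$f=q\,1_{\{x_2<\lambda^{-2}\cos(0.6\lambda x_1)\}},\qquad\nu=0.6,\qquad\operatorname{supp}\hat\omega\subset(0.55,0.65).$$

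The edge has curvature at most one, and $f$ belongs to the model. For large $j$, the spectrum of $U$ has directions between $40^\circ$ and $50^\circ$. The spectrum of a frame element at scale $j$ has aperture at most $22.5^\circ$. So if $\langle\psi_\mu,U\rangle\ne0$, then $\xi_1\ge c\lambda$ on the spectrum of $\psi_\mu$, and $\cos\theta_{j,\ell}\ge c$.

Since $|\widehat{f^0}(\xi)|\le C_M|\xi_1|^{-M}$, both $\langle f^0,U\rangle$ and these $\langle f^0,\psi_\mu\rangle$ are $O(\lambda^{-M})$ for every $M$. Consequently,

$$\lambda^2\langle f,U\rangle=\omega(0)\int q(x_1,0)\overline{\sigma(x_1)}\cos(0.6\lambda x_1)e^{-0.6i\lambda x_1}dx_1+o(1)\longrightarrow\frac{\omega(0)}2>0 .$$

For the same elements, the bound $\cos\theta_{j,\ell}\ge c$ gives $\int|\psi_\mu|\,dx_1\le Cv^{-1/2}/\lambda$ on every horizontal line. The difference $f-f^0$ is bounded and supported in $\{|x_2|\le\lambda^{-2}\}$. Therefore

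$$|\langle f,\psi_\mu\rangle|\le Cv^{-1/2}\lambda^{-3},\qquad|\langle\psi_\mu,U\rangle|\le Cv^{-1/2}\lambda^{-2}.$$

The product is at most $C\lambda^{-4}/L$. If $m\le c\lambda^2L$, the inner product of the error with $U$ has modulus at least $c\lambda^{-2}$. This gives the second half of (5.1).

For curvelets, apply the second half of (5.1) at the smallest scale with $m\le c\lambda^{3/2}$. For arbitrary lengths, consider any large $j$. If $L\le\lambda^{-2/(p+2)}$, apply the first half with $m=\lfloor c\lambda^{2/(p+2)}\rfloor$. Otherwise apply the second half with $m=\lfloor c\lambda^{(2p+2)/(p+2)}\rfloor$. Either way, $E_m\ge c\,m^{-(p+2)/(2p)}$. ∎

## 6 Discussion

### 6.1 Scope

As in [1], changing $m$ changes the frame. The results of [2, 4, 5, 6] use one frame for all $m$, and we do not claim a logarithm-free bound in that setting. We also obtain no rate better than $m^{-2}$ in squared $L_2$ error for edges smoother than $C^2$.

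Theorem 5.1 concerns the coefficient tail, which equals the best squared $m$-term error when the frame is an orthonormal basis. Theorem 5.2 concerns partial sums of expansions in the family (1.1).

At intermediate scales our frames are rescaled $\alpha$-curvelets with $\alpha<1/3$. Schäfer [8] proved that a fixed $\alpha$-curvelet frame cannot beat $m^{-1/(1-\alpha)}$ in squared error on curved edges. The rescaling with $m$ is what makes small values of $\alpha$ useful here.

### 6.2 The $L_1$ error

For $p=1$ and any $0<\alpha<1/3$, repeat Section 4.2 without retaining any index on account of $b$. Since $t_j\ge R^{-3}$, the sequences $b$ at the scales $t_j\le1$ contribute at most

$$CR^{-2\beta}\sum_{j>s}t_j^{-2\alpha}\le CR^{-2\beta+6\alpha}.$$

The rest of the proof is unchanged, and gives

$$\|f-f_m\|_{L_1}\le C\max(m^{-r/2},m^{-\beta+3\alpha}).$$

For $\beta=2$ and $r\ge4$, the exponent can thus be made arbitrarily close to $2$. By Theorem 5.2, the curvelet exponent is at most $4/3$.
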